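# The accuracy of function values needed for deterministic acceleration in large-scale star-convex optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Modified secant methods try to gain speed from function values. This paper asks how accurate such values must be. Let $f$ have an $L$-Lipschitz gradient and be star-convex about a minimizer within distance $R$ of the starting point. Suppose that gradients are exact, while each value carries an arbitrary error of at most $\delta\varepsilon$, where $\varepsilon$ is the target accuracy. Put $Q=LR^2/\varepsilon$. For large $Q$, dimension at least $Q$ and $\delta\le Q^{-4/5}$, we prove that the worst-case complexity of deterministic methods is $\sqrt Q+\sqrt\delta\,Q$ up to logarithmic factors. A limited memory method attains this bound. Hence, up to logarithmic factors, deterministic acceleration is possible exactly when the error in the values is at most $\varepsilon^2/(LR^2)$. For $Q^{-4/5}<\delta\le1$, our upper and lower bounds differ by at most $Q^{1/15}$ and logarithmic factors.

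*Keywords:* Large-scale optimization; Star-convex function; Inexact function values; Limited memory method; Lower complexity bound

## 1. Introduction

We study the problem

$$\min_{x\in\mathbf R^n}f(x),\tag{1.1}$$

where $n$ is large and the gradient $g$ of $f$ is Lipschitz continuous with constant $L$.

Limited memory quasi-Newton methods, such as L-BFGS [1], are standard tools for (1.1). They build their models from steps and gradient differences. Modified secant equations [2,3] bring function values into the model as well, and Xiao, Wei and Wang [4] carried this idea over to limited memory. They proved R-linear convergence for uniformly convex functions and reported gains on a test set that includes nonconvex problems. Their work raises two questions. How much can function values gain when $n$ is large? How accurate must they be? The second question matters because the extra information comes from differences of nearly equal numbers.

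For smooth convex functions the worst-case gain is at most a constant factor, since Nesterov's method [5] uses no values and has optimal order [6]. We therefore consider *star-convex* functions [7], which satisfy

$$g(x)^{\mathrm T}(x-x^*)\ge f(x)-f(x^*),\qquad x\in\mathbf R^n,\tag{1.2}$$

for some minimizer $x^*$. Let $R$ bound the initial distance to $x^*$, and put $Q=LR^2/\varepsilon$. Steepest descent reaches accuracy $\varepsilon$ in $O(Q)$ steps. Hinder, Sidford and Sohoni [8] need only $O(\sqrt Q\log Q)$ evaluations, by using a bisection on exact function values.

Now let each value have an error of at most $\delta\varepsilon$, where $0\le\delta\le1$, and let the gradients remain exact. Write $\mathcal N$ for the worst-case number of evaluations of the best deterministic method. We prove that, for large $Q$ and $n\ge Q$,

$$c\left(\sqrt Q+\frac{\min\{\delta^{1/2}Q,\ \max(Q^{3/5},\delta^{3/5}Q)\}}{\log^8Q}\right)\le\mathcal N\le C\left(\sqrt Q+\delta^{1/2}Q\right)\log^2Q.\tag{1.3}$$

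For $\delta\le Q^{-4/5}$ the two sides agree up to logarithmic factors. In particular, the accelerated complexity $\sqrt Q$ survives up to the error level

$$\varepsilon/Q=\varepsilon^2/(LR^2)$$

and no further, again up to such factors. One might expect the larger tolerance $\varepsilon/\sqrt Q$, which divides $\varepsilon$ among the iterations. At that error level, however, (1.3) shows that at least about $Q^{7/10}$ evaluations are needed.

The main contribution is the lower bound. It holds for every deterministic method, whatever its memory, update formula or line search. To our knowledge, no earlier lower bound for this class with exact gradients depends on the accuracy of the values. For $Q^{-4/5}\ll\delta\ll1$ a gap remains, which we do not close.

Section 2 reviews earlier work. Section 3 states a limited memory method, and Section 4 proves the upper bound for it. Section 5 proves the lower bound, and Section 6 compares the two. The norm $\|\cdot\|$ is Euclidean, and $c,C$ denote positive absolute constants that may change from line to line.

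## 2. Function values in first-order methods

Let $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$, where $g_k=g(x_k)$. Wei, Li and Qi [3] replace $y_k$ in the BFGS formula by $y_k+\lambda_ks_k$, with

$$\lambda_k=\frac{2[f(x_k)-f(x_{k+1})]+(g_k+g_{k+1})^{\mathrm T}s_k}{\|s_k\|^2}.\tag{2.1}$$

The method of [4] stores the last $m$ triples $\{s_i,y_i,\lambda_i\}$. Given the gradients, knowing $\lambda_k$ is the same as knowing $f(x_k)-f(x_{k+1})$. Errors of size $\delta\varepsilon$ in the values change $\lambda_k$ by up to $4\delta\varepsilon/\|s_k\|^2$.

Errors have mostly been studied for convex problems. Xie, Byrd and Nocedal [9] analyze BFGS with bounded errors on strongly convex functions. Devolder, Glineur and Nesterov [10] use a different oracle model, in which the fast gradient method tolerates errors of order $\varepsilon/\sqrt Q$.

For star-convex and related classes, Martínez-Rubio [11] gives a version of the bisection of [8] that tolerates small errors. Lezane, Langer and Koolen [12] prove a lower bound for the one-dimensional search itself. Values can be avoided by randomization, as Wang and Wibisono [13] showed, or under a restriction on negative curvature [14]. The restriction to deterministic methods in (1.3) is therefore necessary.

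For the different task of finding stationary points, the complete absence of values is known to hurt deterministic methods. This was shown in one dimension by Chewi, Bubeck and Salim [15] (see also [16]), and for nonsmooth functions by Jordan et al. [17].

Our lower bound borrows several devices. Shaping a function between the query points after they have been chosen comes from [15]. Chains of coordinates with adaptively chosen directions come from [6,18], and a cutoff in the later coordinates of a chain is used in [19]. The new idea is that most coordinates of our chains contribute nothing to the distance $R$. The minimizer is moved along a coordinate only after the method has spent many evaluations where that coordinate is active.

## 3. A limited memory method for inexact values

In this section and the next, we rescale so that $L=\varepsilon=1$ and $R^2=Q$. A tilde marks a measured value. The algorithms are stated for $1/Q\le\delta\le2^{-12}$.

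The line search starts with a bisection of the kind used in [8,11]. When the values cease to be informative, it switches to derivatives.

**Algorithm 3.1** (*line search between $x$ and $v$*).

**Step 0.** Let $\phi(t)=f(v+t(x-v))$. Measure $\tilde\phi(0)$ and $\tilde\phi(1)$. If $\tilde\phi(0)\le\tilde\phi(1)$, return $v$. Otherwise set $[t_0,t_1]=[0,1]$.

**Step 1.** While $t_1-t_0\ge64\delta$, measure $\tilde\phi$ at the midpoint. If the result exceeds $\tilde\phi(1)$, the midpoint replaces $t_0$. Otherwise it replaces $t_1$.

**Step 2.** Divide $[t_0,t_1]$ into $\lfloor16(t_1-t_0)\|x-v\|^2\rfloor+1$ equal parts. Scan the grid points from $t_1$ downwards. Return $v+t(x-v)$ for the first one with $\phi'(t)\le1/8$.

The cost of Step 2 grows with $\|x-v\|^2$. The main algorithm, an accelerated scheme as in [8], keeps this distance small by restarting.

**Algorithm 3.2.**

**Step 0.** Let $\bar x$ be the starting point, and let $M=\lfloor\delta^{-1/2}\rfloor$.

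**Step 1.** Begin a cycle with $x_0=v_0=\bar x$ and $k=0$.

**Step 2.** Obtain $w_k$ by applying Algorithm 3.1 to $x_k$ and $v_k$.

**Step 3.** Set $x_{k+1}=w_k-g(w_k)$ and $v_{k+1}=v_k-\frac{k+1}2g(w_k)$. Measure the value at $x_{k+1}$.

**Step 4** (optional). Choose a trial point within distance $M$ of $\bar x$, for example along the limited memory direction of [4]. If its measured value is smaller, it replaces $x_{k+1}$.

**Step 5.** Increase $k$ by one. If $k<M$ and $\|v_k-\bar x\|\le M$, go to Step 2.

**Step 6.** Replace $\bar x$ by $(\bar x+v_k)/2$. If more than $16Q/M^2$ cycles have been completed, return the point with the smallest measured value. Otherwise go to Step 1.

The method stores a fixed number of vectors, together with $m$ triples if Step 4 uses them. The analysis permits Step 4 but draws no benefit from it.

## 4. Convergence analysis

Both bounds concern the following setting.

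**Assumption 4.1.** The gradient $g$ is $L$-Lipschitz on $\mathbf R^n$.

**Assumption 4.2.** There is a minimizer $x^*$ that satisfies (1.2) and lies within distance $R$ of the starting point.

**Assumption 4.3.** An evaluation at $x$ returns $g(x)$ and a number $\tilde f$ with $|\tilde f-f(x)|\le\delta\varepsilon$.

A deterministic method chooses each query point, and finally its output, as a function of the earlier answers and of $n,L,R,\varepsilon,\delta$. We define $\mathcal N$ as the least number of evaluations with which such a method guarantees $f-f(x^*)\le\varepsilon$ at its output. By scaling, $\mathcal N$ depends only on $n$, $Q$ and $\delta$.

**Lemma 4.1.** *Under Assumptions 4.1 and 4.3, Algorithm 3.1 uses at most $C(\log(1/\delta)+\delta\|x-v\|^2)$ evaluations. It returns a point $w$ on the segment $[v,x]$ with*

$$f(w)\le f(x)+2\delta,\qquad g(w)^{\mathrm T}(w-v)\le1/8.$$

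**Proof.** This is clear if the algorithm returns in Step 0. Otherwise Step 1 ends with

$$32\delta\le t_1-t_0<64\delta,\qquad\tilde\phi(t_0)>\tilde\phi(1)\ge\tilde\phi(t_1).$$

The count of evaluations follows. Also $\phi(t_1)-\phi(t_0)<2\delta$, so $\phi'<1/16$ somewhere in $[t_0,t_1]$. Since $\phi'$ varies by at most $1/16$ on each part of the grid, Step 2 finds a point $t$. There $g(w)^{\mathrm T}(w-v)=t\phi'(t)\le1/8$.

If $t<t_1$, then $\phi'>1/8$ at all grid points above $t$, so $\phi'>0$ on $[t,t_1]$. In either case $\phi(t)\le\phi(t_1)\le\phi(1)+2\delta$. $\square$

**Theorem 4.1.** *Under Assumptions 4.1–4.3, for every $n$, $Q\ge2$ and $0\le\delta\le1$,*

$$\mathcal N\le C(\sqrt Q+\sqrt\delta\,Q)\log^2Q.$$

**Proof.** Put $e=f-f(x^*)$, and replace $\delta$ by $\max(\delta,1/Q)$.

If $\delta>2^{-12}$, we use steepest descent with unit steps. Then $e(x_{k+1})\le e(x_k)-\|g_k\|^2/2$. With (1.2), this gives

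$$\|x_{k+1}-x^*\|^2\le\|x_k-x^*\|^2-2e(x_{k+1}).$$

Hence $e(x_k)\le Q/(2k)$, which suffices.

Otherwise we use Algorithm 3.2. Within a cycle, let

$$a_k=\frac{k+1}2,\qquad A_k=\frac{k(k+1)}4,\qquad E_k=A_ke(x_k)+\frac12\|v_k-x^*\|^2.$$

Then $A_{k+1}=A_k+a_k\ge a_k^2$. Lemma 4.1, (1.2) and Steps 3 and 4 give

$$g(w_k)^{\mathrm T}(v_k-x^*)\ge e(w_k)-\tfrac18,\qquad e(x_{k+1})\le e(w_k)-\tfrac12\|g(w_k)\|^2+2\delta.$$

Since $e(w_k)\le e(x_k)+2\delta$, it follows that

$$E_{k+1}-E_k\le\frac{a_k}8+2\delta(A_k+A_{k+1})\le a_k\Big(\frac18+2\delta M\Big)\le\frac{a_k}4.$$

Suppose that $e>1/2$ at every measured point. At the end of a cycle we then have $\|v_k-x^*\|^2\le\|\bar x-x^*\|^2-A_k/2$. Moreover, either $k=M$ or $\|v_k-\bar x\|>M$. Therefore

$$\Big\|\frac{\bar x+v_k}2-x^*\Big\|^2\le\|\bar x-x^*\|^2-\frac{A_k}4-\frac{\|v_k-\bar x\|^2}4\le\|\bar x-x^*\|^2-\frac{M^2}{16}.$$

This cannot hold for more than $16Q/M^2$ cycles. So some measured point has $e\le1/2$, and the output has $e\le1/2+2\delta\le1$.

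It remains to count evaluations. When iteration $k$ begins, $\|v_j-\bar x\|\le M$ for $j\le k$. Thus $\|g(w_j)\|\le4M/(j+1)$ for $j<k$, and

$$\|x_{j+1}-\bar x\|\le\max\{\|x_j-\bar x\|,M\}+\frac{4M}{j+1}.$$

Hence $\|x_k-v_k\|\le CM\log M$, and each line search costs at most $C\log^2Q$ evaluations. There are at most $M(16Q/M^2+1)\le C\sqrt\delta\,Q$ line searches. $\square$

## 5. Lower bound

**Theorem 5.1.** *There is an absolute constant $Q_0$ such that, under Assumptions 4.1–4.3, for $n\ge Q\ge Q_0$ and $0\le\delta\le1$,*

$$\mathcal N\ge c\left(\sqrt Q+\frac{\min\{\delta^{1/2}Q,\ \max(Q^{3/5},\delta^{3/5}Q)\}}{\log^8Q}\right).$$

The hard function is a simple convex function plus small corrections. The corrections hide one coordinate from the method, and in doing so they introduce further coordinates. These are hidden in turn, for shorter times, along a binary tree.

We need two lemmas. The first prescribes gradients at finitely many points while keeping the values small. It uses Whitney's extension theorem in the following form (see [20,21]).

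Let $E\subset\mathbf R^2$ be closed, and let $\pi_p$, $p\in E$, be affine functions with

$$|\pi_{p'}(p')-\pi_p(p')|\le\Lambda\|p'-p\|^2,\qquad\|\nabla\pi_{p'}-\nabla\pi_p\|\le\Lambda\|p'-p\|.$$

Then there is a function with $C\Lambda$-Lipschitz gradient that agrees with $\pi_p$ to first order at each $p\in E$. Off $E$ it equals $\sum_i\varphi_i\pi_{p_i}$ for a partition of unity $\{\varphi_i\}$. At a point at distance $D$ from $E$, we have $\sum_i\|\nabla\varphi_i\|\le C/D$, and the points $p_i$ that occur lie within distance $CD$.

**Lemma 5.1.** *Let $0<\theta\le1$, and let $Y$ be a finite subset of the strip $[0,1]\times\mathbf R$. There is a $C^1$ function $S(A,\tau)$ on the strip such that $S(0,\cdot)=0$, $\nabla S(A,\tau)=(0,A)$ on $Y$,*

$$|S|+|\partial_AS|\le C\theta,\qquad-C\theta\le\partial_\tau S\le C,$$

*and $\nabla S$ is $C|Y|/\theta$-Lipschitz.*

**Proof.** If $Y$ is empty, take $S=0$. Otherwise let $Y'$ be the set of second coordinates of $Y$, and put

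$$\sigma(\tau)=\int_{-\infty}^\tau\max\Big\{0,\,1-\frac{|Y|}\theta\operatorname{dist}(s,Y')\Big\}\,ds.$$

Then $0\le\sigma\le\theta$, $0\le\sigma'\le1$, and $\sigma'=1$ on $Y'$. We set $S=A\sigma(\tau)+\eta$, where $\eta$ is to have gradient $w(A,\tau)=(-\sigma(\tau),0)$ on $Y$. We obtain $\eta$ as an infimum over polygons, as in Rockafellar's construction of convex potentials [22].

Let $E$ be the union of $Y$ and the line $A=0$. Give the edge from $p\in E$ to $p'\in E$ the cost

$$w(p)^{\mathrm T}(p'-p)+\kappa(\|p'-p\|),\qquad\kappa(d)=\min\{2\theta d,\ 4(|Y|+1)d^2\}.$$

We claim that a polygon with vertices in $E$ and both ends on the line has nonnegative total cost. Cut it at the vertices on the line and split off simple cycles. Each piece has at most $|Y|+1$ edges, and its first coordinate returns to the initial value.

Let $\ell$ be the length of a piece. The linear terms sum to at most $\theta\ell$ in absolute value. The sum is unchanged if we subtract from $w$ its value at the first vertex, so it is also at most $\ell^2$ in absolute value. If the edges with $\kappa(d)=2\theta d$ carry at least half the length, the $\kappa$-terms sum to at least $\theta\ell$. Otherwise they sum to at least $\ell^2$, by the Cauchy–Schwarz inequality. This proves the claim.

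For $p\in E$, let $\eta(p)$ be the infimum of the costs of polygons from the line to $p$. By the claim, $\eta$ is finite and vanishes on the line. Appending one edge, in either direction between $p$ and $p'$, gives

$$|\eta(p')-\eta(p)-w(p)^{\mathrm T}(p'-p)|\le2\kappa(\|p'-p\|).$$

Whitney's theorem, with $\pi_p=\eta(p)+w(p)^{\mathrm T}(\cdot-p)$, extends $\eta$ with a $C|Y|$-Lipschitz gradient. At distance $D$ from $E$, the affine functions that occur have slopes at most $\theta$ and differ by at most $C\theta D$. Thus $\|\nabla\eta\|\le C\theta$ everywhere, and $|\eta|\le C\theta$ on the strip. The assertions follow. $\square$

We fix one such $S$ for each $Y$ and use it as follows. Let $A:\mathbf R^n\to[0,1]$ be smooth, and let $\tau$ be smooth near $\operatorname{supp}A$. We call $A$ the *amplitude* and $\tau$ the *phase*. Given $h>0$ and a finite list $X\subset\operatorname{supp}A$, let $Y$ be the image of $X$ under $(A,\tau/h)$. Define

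$$W[A,\tau,X]=h\,S(A,\tau/h),$$

extended by zero. Since $\nabla A=0$ wherever $A=0$,

$$|W|\le C\theta h,\qquad\nabla W=A\nabla\tau\quad\text{on }X\cup\{A=0\}.\tag{5.1}$$

By the chain rule, the local Lipschitz constant of $\nabla W$ at a point of $\operatorname{supp}A$ is at most

$$\frac{C|X|}\theta\Big(h\|\nabla A\|^2+h\|\nabla^2A\|+\frac{\|\nabla\tau\|^2}h\Big)+C\|\nabla^2\tau\|.\tag{5.2}$$

We also fix three smooth functions on $\mathbf R$:

- $\gamma$ is nonincreasing, equals $1$ on $(-\infty,1/4]$ and vanishes on $[1/2,\infty)$.
- $\beta(s)=1-\gamma(s/2)$, which vanishes for $s\le1/2$ and equals $1$ for $s\ge1$.
- $\Psi\ge0$ satisfies $0\le\Psi'\le1$, with $\Psi'=1$ on $[-1,2]$ and $\Psi'=0$ outside $[-2,3]$.

Many links of a chain can be active at one point. The second lemma shares each point among them with bounded total weight.

**Lemma 5.2.** *Let $J\ge1$ and $1\le P\le2^J$ be integers, and put $\omega_j=2^{4-j}$. There are smooth functions $\chi_{lj}(\xi_0,\dots,\xi_P)\in[0,1]$, for $0\le l\le P$ and $0\le j\le J+3$, such that:*

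*(a) $\sum_{l,j}\omega_j\chi_{lj}\le1$, with equality if $\xi_P=0$;*

*(b) for each $\xi$, the sum of $\omega_j$ over the pairs with $\xi\in\operatorname{supp}\chi_{lj}$ is at most $96$;*

*(c) on $\operatorname{supp}\chi_{lj}$ we have $\xi_l\le2$ and, if $l\ge1$, also $\xi_{l-1}\ge1$;*

*(d) $\partial_i\chi_{lj}=0$ unless $1\le\xi_i\le2$, and $\sum_i|\partial_i\chi_{lj}|\le CJ$, $\|\nabla^2\chi_{lj}\|\le CJ^2$.*

**Proof.** Put $\mu_l=\beta(\xi_{l-1}/2)(1-\beta(\xi_l/2))$, omitting the first factor when $l=0$. Let $\zeta\ge0$ be smooth and supported in $[-1,1]$, with integer translates that sum to one. With $K=4(J+5)$, define

$$w_l=\frac{2^{K\mu_l}}{2^{K/4}+\sum_i2^{K\mu_i}},\qquad v_{lj}=w_l\,\zeta(j+\log_2w_l),\qquad v=\sum_{l,j}v_{lj}\le1.$$

Choose a smooth $\nu$ on $[0,1]$ with $0\le\nu(s)\le\min(8,1/s)$ and $\nu(s)=1/s$ for $s\ge1/4$. Set $\chi_{lj}=\nu(v)v_{lj}/\omega_j$.

On the support of $\chi_{lj}$ we have $2^{-j-1}\le w_l\le2^{1-j}$. Hence $\chi_{lj}\le1$ and $\omega_j\le32w_l$ there. Each $l$ admits at most three values of $j$, which gives (b). If $\mu_l=0$, then $w_l<2^{-J-5}$, which gives (c).

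If $\xi_P=0$, the first $l$ with $\beta(\xi_l/2)\le1/2$ has $\mu_l\ge1/4$, so $\sum_lw_l\ge1/2$. Also $\sum_jv_{lj}=w_l$ whenever $w_l\ge2^{-J-3}$. Thus $v\ge1/2-(P+1)2^{-J-3}\ge1/4$, and (a) follows.

Finally, $\log w_l$ has gradient of $\ell_1$-norm at most $CK$ and Hessian of norm at most $CK^2$. The same bounds hold for $v_{lj}/\omega_j$, and for $v$ by the count that gave (b). All these functions depend on $\xi_i$ only through $\beta(\xi_i/2)$. This gives (d). $\square$

**Proposition 5.1.** *Let $N=2^J\ge2$, $0<\delta\le1$, $n\ge N(J+3)$, and*

$$\Phi=\max\{\delta^{-1/2},\ \min(\delta^{-3/5},N^{2/3})\}.$$

*For every deterministic method there are a function $f$, and answers with exact gradients and value errors at most $\delta/4$, with the following properties. The gradient is $CJ^5$-Lipschitz. Inequality (1.2) holds for a minimizer $x^*$ with $f(x^*)=0$ and $\|x^*\|^2\le CJ^3N\Phi$. At each of the first $N-1$ query points, $f>1/4$.*

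**Proof.** Denote the queries by $x_1,\dots,x_{N-1}$. Let $\theta=c_0/J^2$, where $c_0\le1/3$ is a small absolute constant. It is chosen in part (vi), and until then no constant $C$ depends on it.

*(i) Parameters.* For $1\le k\le N$, let $T_k$ be the largest power of two dividing $k$, and put

$$k^+=k+T_k,\qquad r_k^2=\Phi T_k/\theta.$$

We call $k$ a *node*, and drop the index when the node is fixed. For $k<N$, choose parameters as follows.

| Case | $a$ | $b$ | $h$ | $q$ |
|---|---|---|---|---|
| $T\le\Phi^{3/2}$ | $\sqrt{\theta/T}$ | $\sqrt{\theta/T}$ | $\theta\Phi^{-2}$ | $1$ |
| $T>\Phi^{3/2}$ | $\Phi^{1/3}/r$ | $hr$ | $\theta\Phi^{-5/3}$ | $\lceil h/a^2\rceil$ |

Put $P=\lceil T/q\rceil$. In both cases,

$$\frac1r\le a\le b\le r,\quad h\le\min\Big(\delta,\frac br\Big),\quad(q-1)a^2\le h,\quad(P+1)ab\le3\theta,\quad T=ha^2r^4.\tag{5.3}$$

In the first case, use $ar=\sqrt\Phi$, $b/r=\theta/(T\sqrt\Phi)$ and $\Phi^{-2}\le\delta$. In the second case $\Phi<N^{2/3}$, so $\Phi^{-5/3}\le\delta$. There we also have $b/a=T/\Phi$, $T/q\le\Phi^{4/3}$ and $ab=\theta\Phi^{-4/3}$.

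*(ii) Coordinates.* A node $k<N$ has coordinates $t_k,u_{k,0},\dots,u_{k,P}$, and node $N$ has coordinates $t_N,u_{N,0}$. These are the inner products of $x$ with the members of one orthonormal family.

Each coordinate has a *date*. The date of $t_k$ and $u_{k,0}$ is $k$, and that of $u_{k,l}$ is $\min(k+lq,k^+)$. The vectors of date $i$ are chosen after $x_i$ is received, orthogonal to $x_1,\dots,x_i$ and to all vectors chosen before. Those of date $N$ are chosen at the end, orthogonal also to all queries. There are at most $NJ/2+2N$ vectors, so the dimension suffices. Thus

$$\text{every coordinate of date at least }i\text{ vanishes at }x_i.\tag{5.4}$$

In particular, all coordinates of $x_i$ are known when it is received.

Call $k'\ne k$ an *ancestor* of $k$ if $|k-k'|<T_{k'}$. This is the usual binary search tree, with $N$ above its root. Define

$$\alpha_k=\gamma\Big(\frac{t_k}{r_k}\Big)\prod_{k'>k}\gamma\Big(\frac{4t_{k'}}{r_{k'}}\Big)\gamma\Big(\frac{u_{k',0}}{r_{k'}}\Big)\prod_{k'<k}\Big(1-\gamma\Big(\frac{t_{k'}}{r_{k'}}\Big)\Big),$$

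where the products run over the ancestors of $k$. Two nodes with the same $T$ have a common ancestor between them, so their functions $\alpha_k$ have disjoint supports. Hence

$$\text{each point lies in }\operatorname{supp}\alpha_k\text{ for at most }J\text{ nodes }k<N.\tag{5.5}$$

We shall also need the identity

$$\sum_{k:\,k^+=k'}\alpha_k(x_i)=\alpha_{k'}(x_i),\qquad i<k'.\tag{5.6}$$

If $k'$ is odd, the sum is empty. The right side vanishes too, because $k'-1$ is an ancestor and $t_{k'-1}(x_i)=0$.

If $k'$ is even, the sum runs over $k'-T_{k'}/2,\ k'-T_{k'}/4,\dots,k'-1$. The ancestors of each member are $k'$, the ancestors of $k'$, and the earlier members. By (5.4), the sum telescopes to $\alpha_{k'}\big[1-\prod_k(1-\gamma(t_k/r_k))\big]$. The factor for $k=k'-1$ is zero, which proves (5.6).

*(iii) The function.* Fix $k<N$, and put

$$z=u_{k^+,0}/r_{k^+},\qquad\tau=\log(1-t/r).$$

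On $\operatorname{supp}\alpha$ we have $t\le r/2$, and $z\le1/2$ because $k^+$ is an ancestor. Let $a_0=1/r$ and $a_l=a$ for $l\ge1$. The chain of this node is

$$V=a_0b\,\Psi\Big(\frac{u_0}b\Big)+\sum_{l=1}^Pab\,\beta\Big(\frac{u_{l-1}}b\Big)\Psi\Big(\frac{u_l}b\Big).$$

The first corrections hide each $u_l$ until its date. For $1\le l\le P$, put

$$B_l=\alpha\,\beta\Big(\frac{u_{l-1}}b\Big)\gamma\Big(\frac4{b^2}\sum_{j\ge l}u_j^2\Big),\qquad W_l=W[B_l,\ au_l+33\tau,\ X_l].$$

Here $X_l$ lists the queries made before the date of $u_l$ at which $B_l>0$. By (5.4), these come after the date of $u_{l-1}$, so $|X_l|\le q-1$. The functions $B_l$ have disjoint supports.

The second corrections hide $z$. Put $A_{lj}=\alpha\,\chi_{lj}(u/b)$. For $l\ge1$, consider the indices $i<k^+$ with $A_{lj}(x_i)>0$. Let $X_{lj}$ list the first $\lfloor hr^2\rfloor$ of these queries, or all of them if there are fewer. Call the pair $(l,j)$ *crowded* if there are more than $hr^2$ such indices. All pairs $(0,j)$ are declared crowded, with empty lists. Let $\rho=\theta/r^2$ and $\psi(z)=\rho(\Psi(z/\rho)-\Psi(0))$, and define

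$$G_{lj}=\begin{cases}W[A_{lj},\tau,X_{lj}]+A_{lj}\psi(z),&(l,j)\text{ crowded},\\ W[A_{lj},\ \tau-\log(1-z),\ X_{lj}],&\text{otherwise}.\end{cases}$$

Finally, set

$$F_k=-\alpha V+\sum_{l=1}^PW_l+\sum_{l,j}\omega_jG_{lj},\qquad H_k=\sum_{l=0}^P\min(u_l,0)^2,$$

$$f=\frac12\Big(1-\frac{u_{N,0}}{r_N}\Big)^2+\sum_{k<N}(F_k+H_k).$$

Each $F_k$ is supported in $\operatorname{supp}\alpha_k$. By (5.1), (5.3) and Lemma 5.2(b), $|F_k|\le C\theta$.

*(iv) The answers.* The function depends on all the queries. We must therefore show that the answer at $x_i$ is determined by $x_1,\dots,x_i$ and the vectors of date at most $i$, whatever the later queries are.

As the value we report $f(x_i)$ with all terms $W[\cdots]$ omitted. This number is known. Indeed, the crowded pairs of a node are known if $k^+\le i$, and otherwise $\psi(z)=0$. By (5.1), (5.5) and Lemma 5.2(b), the error is at most $C\theta J\delta$.

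Next we check that all partial derivatives in the chosen coordinates are known. For $W_l$, either the list is complete or (5.1) applies at $x_i$. The function $G_{lj}$ is known if $l=0$ or $i\ge k^+$. In the remaining case, suppose first that $x_i$ enters $X_{lj}$ or that $A_{lj}(x_i)=0$. Then both definitions of $G_{lj}$ give the gradient $A_{lj}(\nabla\tau+\nabla z)$. Otherwise the list is complete and the pair is already known to be crowded.

It remains to show that the partial derivatives of date greater than $i$ vanish. All amplitudes, and the functions $\alpha_k$ and $H_k$, have zero derivative in any coordinate that equals zero. Three kinds of coordinates must be considered.

- *The coordinate $t_k$, with $k>i$.* All $u_{k,l}$ vanish at $x_i$. Hence $B_l=A_{lj}=0$ for $l\ge1$, and no phase contributes.

- *The coordinate $u_{k,l}$, with $l\ge1$.* The term $-\alpha V$ contributes $-a\alpha\beta(u_{l-1}/b)$. By (5.1) and (5.4), $W_l$ contributes $aB_l=a\alpha\beta(u_{l-1}/b)$. These cancel.

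- *The coordinate $u_{k',0}$, with $k'>i$.* The chain of node $k'$, or the quadratic if $k'=N$, contributes $-\alpha_{k'}/r_{k'}$. For a node $k$ with $k^+=k'$, each $G_{lj}$ has derivative $A_{lj}/r_{k'}$, whether or not the pair is crowded. Since $u_{k,P}(x_i)=0$, Lemma 5.2(a) shows that this node contributes $\alpha_k/r_{k'}$. The total is zero by (5.6).

Thus the queries and answers can be generated one at a time, and they form a valid run of the method on the resulting $f$.

*(v) The point $x^*$.* We choose $x^*$ only now, in the span of the orthonormal family. Its coordinates $t_k$ and $u_{k,0}$ equal $r_k$. For $l\ge1$, its coordinate $u_{k,l}$ equals

$$p_l=\frac1a\sum_{j:\,(l,j)\text{ crowded}}\omega_j\le\frac{32}a.$$

We also write $p_0=r$. Only indices $k<i<k^+$ count towards pairs with $l\ge1$. By Lemma 5.2(b), the crowded pairs with $l\ge1$ therefore have total weight at most $96T/(hr^2)$. Hence, by (5.3),

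$$\sum_{l\ge1}p_l^2\le\frac{32}{a^2}\cdot\frac{96T}{hr^2}\le Cr^2.\tag{5.7}$$

Summing over the nodes gives $\|x^*\|^2\le CJN\Phi/\theta$.

*(vi) Star-convexity.* Write $\mathcal D\varphi(x)=\nabla\varphi(x)^{\mathrm T}(x-x^*)$, and fix $k<N$. The node has at most $J$ ancestors, and their radii grow geometrically. Therefore

$$\|\nabla\alpha\|\le C/r,\qquad\|\nabla^2\alpha\|\le C/r^2,\qquad|\mathcal D\alpha|\le CJ.$$

With (5.7) and Lemma 5.2(d), every amplitude $A\in\{B_l,A_{lj}\}$ satisfies

$$\|\nabla A\|\le CJ/b,\qquad\|\nabla^2A\|\le CJ^2/b^2,\qquad|\mathcal DA|\le CJr/b.\tag{5.8}$$

We have $\mathcal D\tau=\mathcal D\log(1-z)=1$. On $\operatorname{supp}B_l$ we have $|au_l|\le ab\le1$, so

$$\mathcal D(au_l+33\tau)=au_l-ap_l+33\in[0,34].$$

Thus $\mathcal D$ of every phase lies in $[0,34]$ on the support of its amplitude. By Lemma 5.1, (5.8) and $h\le b/r$, every term $W=W[\cdots]$ satisfies $\mathcal DW\ge-C\theta J$.

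Next, $|\psi|\le C\rho$ and $0\le\psi'\le1$, with $\psi'(z)=0$ for $|z|>3\rho$. Since $br\ge1$,

$$\mathcal D(A_{lj}\psi(z))=-A_{lj}\psi'(z)(1-z)+\psi(z)\mathcal DA_{lj}\ge-A_{lj}-C\theta J.$$

Each term vanishes off the support of its amplitude. Lemma 5.2(b) and the disjointness of the supports of the $B_l$ now give

$$\mathcal D(F_k+\alpha V)\ge-\sum_{(l,j)\text{ crowded}}\omega_jA_{lj}-C\theta J.\tag{5.9}$$

The chain makes up this loss. Let $I(x)$ be the set of $l$ with $u_l\le2b$ and, if $l\ge1$, also $u_{l-1}\ge b$. We have $0\le V\le C\theta$ and $0\le\partial_lV\le Ca$, where $\partial_l=\partial/\partial u_l$. Moreover, $\partial_lV=0$ unless $|u_l|\le3b$. It follows from (5.3) that

$$\mathcal D(-\alpha V+H_k)-H_k\ge\sum_lp_l\big(\alpha\,\partial_lV+2\max(-u_l,0)\big)-C\theta J.$$

Let $l\in I(x)$. If $u_l\ge-b$, then $\partial_lV\ge a_l$. Otherwise $-2u_l\ge2b\ge a_l$. So the last sum is at least

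$$\alpha\sum_{l\in I(x)}a_lp_l\ge\sum_{(l,j)\text{ crowded}}\omega_jA_{lj}.$$

Here we used Lemma 5.2(c), together with the definition of $p_l$ for $l\ge1$ and Lemma 5.2(a) for $l=0$. Adding (5.9), we obtain

$$\mathcal D(F_k+H_k)-(F_k+H_k)\ge-C\theta J\quad\text{on }\operatorname{supp}\alpha_k.$$

Off this support the left side is nonnegative.

Let $f_0=\frac12(1-u_{N,0}/r_N)^2$. Then $\mathcal Df_0-f_0=f_0$, and $f_0\ge1/8$ on $\operatorname{supp}\alpha_k$ for every $k<N$. By (5.5), the negative contributions total at most $C\theta J^2=Cc_0$.

Choose $c_0$ so small that this total and $\sum_k|F_k|$ are at most $1/16$, and the value error in part (iv) is at most $\delta/4$. Then $\mathcal Df\ge f\ge0=f(x^*)$, which proves (1.2). At each query $f_0=1/2$, so $f\ge7/16$ there.

*(vii) Smoothness.* By (5.3), each list has $|X|\le hr^2$. Also, $|X|$ times the squared gradient norm of the corresponding phase is at most $Ch$, and the Hessians of the phases have norm at most $C$. Thus (5.2), (5.8) and $h\le b/r$ bound the local Lipschitz constant of each $\nabla W$ by $CJ^2/\theta$. Likewise,

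$$\|\nabla^2(A_{lj}\psi(z))\|\le C\Big(\frac1{\rho r^2}+\frac J{br}+\frac{\rho J^2}{b^2}\Big)\le\frac{CJ^2}\theta.$$

The Hessian of $V$ is tridiagonal with entries at most $Ca/b$ in absolute value, and $\|\nabla V\|^2\le C(P+1)a^2\le C$. Hence $\|\nabla^2(\alpha V)\|\le C$. The gradient of $f_0+\sum_kH_k$ is $2$-Lipschitz.

Summing with Lemma 5.2(b) and (5.5), the local Lipschitz constant of $\nabla f$ is everywhere at most $CJ^3/\theta$. This is therefore a global Lipschitz constant. Substituting $\theta=c_0/J^2$ here and in part (v) completes the proof. $\square$

**Proof of Theorem 5.1.** For $n\ge Q\ge Q_0$, every deterministic method needs $c\sqrt Q$ exact evaluations on some convex function satisfying Assumptions 4.1 and 4.2 [6]. It remains to obtain the second term. Put

$$Z=\min\{\delta^{1/2}Q,\ \max(Q^{3/5},\delta^{3/5}Q)\},\qquad\eta=c_1\log^{-8}Q,$$

with $c_1$ small. If $\eta Z<2$, the first term already suffices. Otherwise let $N=2^J$ be the largest power of two not exceeding $\eta Z$. Then $N(J+3)\le Q\le n$, and

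$$N\delta^{-1/2}\le\eta Q,\qquad\min(N\delta^{-3/5},N^{5/3})\le\eta Q.$$

Thus $N\Phi\le\eta Q$.

Translate the starting point to the origin, and rescale so that $\varepsilon=1/4$ and $L$ is the Lipschitz bound in Proposition 5.1. The function given by that proposition has

$$L\|x^*\|^2/\varepsilon\le CJ^8N\Phi\le Q$$

if $c_1$ is small enough. It therefore satisfies Assumptions 4.1 and 4.2, and the answers satisfy Assumption 4.3. Regard the output as one more query. A method using at most $N-2$ evaluations then fails, so $\mathcal N\ge N-1\ge\eta Z/4$. $\square$

## 6. Comparison of the bounds

The two theorems locate the accuracy that deterministic acceleration requires.

**Corollary 6.1.** *Suppose that Assumptions 4.1–4.3 hold, with $n\ge Q\ge Q_0$ and $0\le\delta\le1$.*

*(a) If $\delta\le1/Q$, then $\mathcal N\le C\sqrt Q\log^2Q$.*

*(b) Fix $p\ge0$. For all sufficiently large $Q$, the bound $\mathcal N\le\sqrt Q\log^pQ$ implies $\delta\le CQ^{-1}\log^{2p+16}Q$.*

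**Proof.** Part (a) follows from Theorem 4.1. In part (b), $cQ^{3/5}/\log^8Q>\mathcal N$ for large $Q$. The minimum in Theorem 5.1 must therefore be $\delta^{1/2}Q$, and the bound on $\delta$ follows. $\square$

Table 1 gives the exponents of $Q$ in (1.3), without the logarithmic factors.

**Table 1.** Complexity exponents for $\delta=Q^{-s}$ and $n\ge Q$

| Range | Lower bound | Upper bound |
|---|---|---|
| $s\ge1$ | $1/2$ | $1/2$ |
| $4/5\le s\le1$ | $1-s/2$ | $1-s/2$ |
| $2/3\le s\le4/5$ | $3/5$ | $1-s/2$ |
| $0\le s\le2/3$ | $1-3s/5$ | $1-s/2$ |

The exponents agree for $s\ge4/5$, where Algorithm 3.2 is optimal among deterministic methods up to logarithmic factors. They also agree at $s=0$. So if the error is any fixed positive fraction of $\varepsilon$, no deterministic use of the values, through (2.1) or otherwise, improves the worst-case complexity of steepest descent on this class by more than logarithmic factors.

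For $0<s<4/5$ the exponents differ, by at most $1/15$, with the largest difference at $s=2/3$. The exact exponent in that range is left open.
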